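\documentclass[11pt]{article}

\usepackage[margin=4cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}

\title{A Short Proof of the Mutual Undefinability\\ of De Re and De Dicto Knowledge\\ in Egocentric Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Ovchinnikova show that, in an egocentric logic with nonrigid names, neither of the modalities for de re and de dicto knowledge is definable through the other. This paper gives a simpler proof. It collapses a model with two worlds and two agents in two ways, each of which preserves one of the modalities and not the other. A similar collapse proves their undefinability theorem for agent-specific names.
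\end{abstract}

\section{Introduction}

A modal formula usually describes a possible world. In the logics that Prior calls ``egocentric'', it describes an agent~\cite{prior}. Grove and Halpern combine the two viewpoints by evaluating a formula at a world and an agent together~\cite{gh}. For instance, $w,a\Vdash\text{``is the firstborn''}$ says that $a$ is the firstborn in world $w$.

Naumov and Ovchinnikova use this semantics to study names whose bearers vary from world to world~\cite{no}. They write $\R_n\phi$ for {\em de re} knowledge that the actual bearer of name $n$ has property $\phi$. They write $\D_n\phi$ for {\em de dicto} knowledge that the bearer of $n$, whoever that may be, has this property. Their third modality, $@_n\phi$, simply says that the bearer of $n$ has property $\phi$.

\begin{figure}[ht]
\[
\begin{array}[t]{c|cc}
S & 0 & 1\\ \hline
\rule{0pt}{3ex}0 & \boxed{p} & \neg p\\
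\rule{0pt}{3ex}1 & \neg p & \boxed{p}
\end{array}
\qquad\qquad
\begin{array}[t]{c|c}
C & 0\\ \hline
\rule{0pt}{3ex}0 & \boxed{p}\\
\rule{0pt}{3ex}1 & \boxed{\neg p}
\end{array}
\qquad\qquad
\begin{array}[t]{c|c}
P & 0\\ \hline
\rule{0pt}{3ex}0 & \boxed{p}
\end{array}
\]
\caption{The square $S$, the column $C$, and the point $P$. Rows are worlds and columns are agents. A box marks the bearer of the names.}\label{figure}
\end{figure}

As an example, consider twins $0$ and $1$. The firstborn was named Ann, but the babies were then mixed up, and nobody knows which is which. There are two possible worlds: in world $w\in\{0,1\}$, twin $w$ is the firstborn and has the birth name Ann. This is the square $S$ in Figure~\ref{figure}, with $p$ standing for ``is the firstborn''. Each twin knows that Ann is the firstborn de dicto, but not de re:
\[
w,a\Vdash\D_{Ann}\,p
\qquad\text{and}\qquad
w,a\nVdash\R_{Ann}\,p.
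\]

The main result of~\cite{no} is that $\D$ is not definable through $\R$ alone, and that $\R$ is not definable even through $\D$ and $@$ together. Our contribution is a simpler proof of both statements. Modality $\R$ cannot tell the square from the column $C$. Modalities $\D$ and $@$ cannot tell the diagonal of the square from the point $P$. But $C$ and $P$ have only one agent, so in them the two kinds of knowledge coincide, while in the square they differ. In Section~\ref{specific}, we use the point $P$ again to reprove the remaining undefinability theorem of~\cite{no}, which concerns agent-specific names. The proofs rely only on the definitions.

\section{Epistemic Models with Extensions}

The definitions in this section and the next are those of~\cite{no}. Fix any nonempty set of propositional variables and any nonempty set $N$ of names.

\begin{definition}\label{model}
An epistemic model with extensions, or just a model, consists of
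\begin{enumerate}
\item a set $W$ of worlds and a set $\mathcal{A}$ of agents,
\item an equivalence relation $\sim_a$ on $W$ for every $a\in\mathcal{A}$,
\item a function $e_w\colon N\to\mathcal{A}$ for every $w\in W$,
\item a set $\pi(p)\subseteq W\times\mathcal{A}$ for every propositional variable $p$.
\end{enumerate}
\end{definition}

Here $w\sim_a u$ means that worlds $w$ and $u$ look alike to agent $a$. The agent $e_w(n)$, called the {\em extension} of $n$ in $w$, is the bearer of that name in that world. In the example of the twins, $e_w(Ann)=w$.

\section{Syntax and Semantics}

Language $\Phi$ is generated from propositional variables $p$ and names $n$ by
\[
\phi:= p\mid\neg\phi\mid\phi\vee\phi\mid @_n\phi\mid\R_n\phi\mid\D_n\phi.
\]

\begin{definition}\label{sat}
In a given model, satisfaction at a world $w$ and an agent $a$ is determined recursively:
\begin{enumerate}
\item $w,a\Vdash p$ iff $(w,a)\in\pi(p)$,
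\item $w,a\Vdash\neg\phi$ iff $w,a\nVdash\phi$,
\item $w,a\Vdash\phi\vee\psi$ iff $w,a\Vdash\phi$ or $w,a\Vdash\psi$,
\item $w,a\Vdash @_n\phi$ iff $w,e_w(n)\Vdash\phi$,
\item $w,a\Vdash\R_n\phi$ iff $u,e_w(n)\Vdash\phi$ whenever $w\sim_a u$,
\item $w,a\Vdash\D_n\phi$ iff $u,e_u(n)\Vdash\phi$ whenever $w\sim_a u$.
\end{enumerate}
\end{definition}

We write $\Vdash_M$ for satisfaction in model $M$.

\begin{definition}\label{equivalent}
Two formulae are semantically equivalent when, in every model, they are satisfied by the same pairs $(w,a)$.
\end{definition}

\section{Undefinability Proofs in Logic Literature}

Whether de re modalities can be reduced to de dicto ones is an old question in quantified modal logic; see Tich\'y~\cite{tichy} and Fine~\cite{fine}. In the egocentric setting, Epstein, Naumov, and Tao prove the mutual undefinability of de re and de dicto ``knowing who''~\cite{ent}. These works use other languages than $\Phi$.

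For $\Phi$, the only earlier proof that we know of is the original one~\cite{no}. It applies the truth set algebra technique of Knight, Naumov, Qi, and Suntharraj~\cite{knqs}. One lists a family of sets of world--agent pairs, checks set by set that the permitted modalities preserve the family, and computes the truth set of the target formula to see that it is not on the list. For the main result, this takes six lemmas and twelve combinations of a set with a modality. For agent-specific names, it takes three more lemmas, sixteen more combinations, and a model with four worlds and three agents.

The proof below needs no family of sets and no closure checks. The main result takes two lemmas with three modal cases in all, one for each modality. The theorem on agent-specific names takes one more lemma and a model with two worlds and two agents.

Several ingredients are borrowed. The square $S$ occurs as one half of the four-world model in~\cite[Section~6.2]{no}. Our lemmas are instances of the classical method of generated submodels and bounded morphisms~\cite[Section~2.1]{brv}, applied to world--agent pairs. Lemma~\ref{point lemma} exploits the fact that a de dicto formula overlooks an agent in the worlds where nothing refers to her. Wang and Seligman use this idea to show that assignment operators cannot be eliminated from their epistemic logic~\cite[Proposition~2.4]{ws}. What we add is the observation that both halves of the main result follow by collapsing the same square onto one-agent models, together with the smaller model of Section~\ref{specific}.

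\section{Technical Results}

The three models of Figure~\ref{figure} are defined by the table below, in which $m$ ranges over all names and $q$ over all propositional variables. In each model, every relation $\sim_a$ is the total relation $W\times W$.
\[
\begin{array}{c|cccc}
 & W & \mathcal{A} & e_w(m) & \pi(q)\\ \hline
\rule{0pt}{2.6ex}S & \{0,1\} & \{0,1\} & w & \{(0,0),(1,1)\}\\
C & \{0,1\} & \{0\} & 0 & \{(0,0)\}\\
P & \{0\} & \{0\} & 0 & \{(0,0)\}
\end{array}
\]
In the theorems, $n$ is an arbitrary name and $p$ is an arbitrary propositional variable. Theorems~\ref{D theorem} and~\ref{R theorem} are Theorems~2 and~3 of~\cite{no}.

\subsection{Undefinability of $\D$ through $\R$}

Modality $\R$ inspects a whole column of the square, and the two columns differ only in the order of their cells. Thus, we can lay both of them onto $C$, turning the second upside down. Let $\oplus$ denote addition modulo $2$.

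\begin{lemma}\label{column lemma}
If $\phi\in\Phi$ contains neither $\D$ nor $@$, then, for all $w,a\in\{0,1\}$,
\[
w,a\Vdash_S\phi\quad\text{iff}\quad w\oplus a,0\Vdash_C\phi.
\]
\end{lemma}
\begin{proof}
We use induction on $\phi$. For a propositional variable, both sides say that $w=a$. The Boolean cases are immediate from the induction hypothesis. Finally,
\begin{align*}
w,a\Vdash_S\R_m\psi
&\iff u,w\Vdash_S\psi\text{ for all }u\in\{0,1\}\\
&\iff u\oplus w,0\Vdash_C\psi\text{ for all }u\in\{0,1\}\\
&\iff w\oplus a,0\Vdash_C\R_m\psi.
\end{align*}
The first step is item~5 of Definition~\ref{sat}, and the second is the induction hypothesis. The third is item~5 again, because $u\oplus w$ runs through both worlds of $C$.
\end{proof}

\begin{theorem}[undefinability]\label{D theorem}
No formula of $\Phi$ that contains neither $\D$ nor $@$ is semantically equivalent to $\D_np$.
\end{theorem}
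\begin{proof}
By Lemma~\ref{column lemma}, such a formula has the same truth value at $(0,0)$ in $S$ and in $C$. However, $0,0\Vdash_S\D_np$ because $p$ holds on the diagonal of $S$, while $0,0\nVdash_C\D_np$ because $1,0\nVdash_C p$.
\end{proof}

Modality $@$ has to be excluded here: by items~4--6 of Definition~\ref{sat}, formula $\D_n\phi$ is semantically equivalent to $\R_m@_n\phi$, as observed in~\cite[Theorem~1]{no}.

\subsection{Undefinability of $\R$ through $\D$ and $@$}

Modalities $\D$ and $@$ never lead off the diagonal of the square, and every propositional variable is true there. Thus, we can shrink the diagonal to the point $P$.

\begin{lemma}\label{point lemma}
If $\phi\in\Phi$ does not contain $\R$, then, for each $w\in\{0,1\}$,
\[
w,w\Vdash_S\phi\quad\text{iff}\quad 0,0\Vdash_P\phi.
\]
\end{lemma}
\begin{proof}
We use induction on $\phi$. For a propositional variable, both sides are true. The Boolean cases are immediate. If $\phi$ is $@_m\psi$, then the left side says that $w,w\Vdash_S\psi$. If $\phi$ is $\D_m\psi$, then it says that $u,u\Vdash_S\psi$ for all $u\in\{0,1\}$. By the induction hypothesis, either statement is equivalent to $0,0\Vdash_P\psi$. This is what the right side says, because $P$ has one world and one agent.
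\end{proof}

\begin{theorem}[undefinability]\label{R theorem}
No formula of $\Phi$ that does not contain $\R$ is semantically equivalent to $\R_np$.
\end{theorem}
\begin{proof}
By Lemma~\ref{point lemma}, such a formula has the same truth value at $(0,0)$ in $S$ and in $P$. However, $0,0\Vdash_P\R_np$, while $0,0\nVdash_S\R_np$ because $1,0\nVdash_S p$.
\end{proof}

\section{Agent-specific Names}\label{specific}

The bearer of a name such as ``my doctor'' depends on who uses it. To allow for this, Section~7 of~\cite{no} gives each agent $a$ her own extension functions $e^a_w\colon N\to\mathcal{A}$. Items~4--6 of Definition~\ref{sat} become
\begin{align*}
w,a\Vdash @_n\phi &\quad\text{iff}\quad w,e^a_w(n)\Vdash\phi,\\
w,a\Vdash \R_n\phi &\quad\text{iff}\quad u,e^a_w(n)\Vdash\phi\text{ whenever }w\sim_a u,\\
w,a\Vdash \D_n\phi &\quad\text{iff}\quad u,e^a_u(n)\Vdash\phi\text{ whenever }w\sim_a u.
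\end{align*}
Any ordinary model, such as $P$, is a model of this kind in which $e^a_w$ does not depend on $a$. Over this larger class of models, even $\R$ and $@$ together do not define $\D$~\cite[Theorem~4]{no}.

For a short proof, let $T$ be the model with $W=\mathcal{A}=\{0,1\}$, total relations $\sim_a$, and
\[
e^a_w(m)=w\cdot a,\qquad \pi(q)=\{(w,a)\mid w\cdot a=0\}
\]
for all names $m$ and all propositional variables $q$. This time we shrink to a point the three cells other than $(1,1)$.

\begin{lemma}\label{specific lemma}
If $\phi\in\Phi$ does not contain $\D$, then, for all $w,a\in\{0,1\}$ with $w\cdot a=0$,
\[
w,a\Vdash_T\phi\quad\text{iff}\quad 0,0\Vdash_P\phi.
\]
\end{lemma}
\begin{proof}
We use induction on $\phi$. For a propositional variable, both sides are true. The Boolean cases are immediate. For the modal cases, note that $e^a_w(m)=0$. If $\phi$ is $@_m\psi$, then the left side says that $w,0\Vdash_T\psi$. If $\phi$ is $\R_m\psi$, then it says that $u,0\Vdash_T\psi$ for all $u\in\{0,1\}$. The induction hypothesis applies to every pair $(u,0)$. Hence, either statement is equivalent to $0,0\Vdash_P\psi$, which is what the right side says.
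\end{proof}

\begin{theorem}[undefinability]\label{specific theorem}
Over models with agent-specific names, no formula of $\Phi$ that does not contain $\D$ is semantically equivalent to $\D_np$.
\end{theorem}
\begin{proof}
By Lemma~\ref{specific lemma}, such a formula has the same truth value at $(0,1)$ in $T$ as at $(0,0)$ in $P$. However, $0,0\Vdash_P\D_np$, while $0,1\nVdash_T\D_np$ because $e^1_1(n)=1$ and $1,1\nVdash_T p$.
\end{proof}

\section{Conclusion}

We have reproved the three undefinability theorems of Naumov and Ovchinnikova, for arbitrary nonempty sets of names and propositional variables. All three have the same explanation. With a single agent, knowledge de re and de dicto are the same. In each case, the restricted language fails to distinguish a one-agent situation from a situation with two worlds and two agents in which these forms of knowledge come apart.

\end{document}
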